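# A short convergence proof for distributed regression estimation with incomplete data and consistent filters

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the exact convergence theorem of Wang, Lin and Hong for their distributed adaptive gradient-based algorithm. The setting is a strongly convex mean-square cost on a compact convex set, and a uniformly jointly connected network with doubly stochastic weights. Self-weights and nonzero weights are bounded away from zero, and step-sizes are vanishing and nonsummable. We show that all agents converge to the optimal point on every sample path on which the adaptive filters converge to the true moments. The proof is one estimate for one sum of squares, and it uses no transition matrices, consensus lemma or supermartingale theorem. The filter limits, which the original proof also uses, are verified for standard gains. Two examples show that they cannot be replaced by the sole requirement that the gains vanish.

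**Keywords** multi-agent systems, jointly connected network, incomplete data, projected gradient method, pathwise convergence

## 1 Introduction

Distributed gradient methods allow a network to minimize a sum of private costs by alternating local averaging with local descent, even when the links change with time [1–3]. Regression with missing entries is one application [4]. For a non-ignorable missing data mechanism, Wang, Lin and Hong [5] proposed the distributed adaptive gradient-based algorithm (DAGA), in which each agent computes its gradient from recursively filtered moments. Their main result [5, Theorem 3] is that every agent converges almost surely to the optimal point.

The usual proof of such a result has two stages. The first shows that the agents agree, by a geometric estimate for products of weight matrices. The second inserts the disagreement bound into a descent inequality. This is the plan of [1–3]. It is also the plan of [5], which proves consensus in mean, then almost sure consensus, and then optimality, using the Robbins–Siegmund theorem twice and drawing on [3, Theorem 6.2]. Wang and Ren [6] dispense with square summable step-sizes for exact subgradients, but still start from a consensus lemma. A recent one-step Lyapunov analysis of gradient tracking [7] assumes the contraction of matrix products and couples two error recursions.

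The purpose of this paper is to remove the first stage. The projection inequality already contains the squared distances from each new estimate to the old estimates used to form it. Over one connectivity period, these terms control the diameter of all the estimates produced in that period. They therefore absorb the error made by treating those estimates as a single point.

The ingredients have precedents. The three-point identity is standard for proximal methods [8], and a proximal approach to time-varying networks is developed in [9]. The closest idea is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [10], who bound the decrease of a sum of squares over a connectivity period to obtain the rate of pure averaging. For a fixed symmetric network, the view of averaging as a penalty on disagreement appears in [11]. Here the decrease is used directly in the distance to the optimum, on a graph whose vertices are agent–time pairs. We know of no earlier proof arranged in this way.

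The contributions are as follows.

(i) We prove [5, Theorem 3] in one stage, under the network, convexity and compactness conditions of [5] and the filter limits asserted and used there. The two consensus theorems of [5] become consequences.

(ii) The proof is pathwise. It needs no rate for the filters and no square summability of the step-sizes, and only the total cost has to be strongly convex.

(iii) We clarify the role of the filter gains. The only condition printed in [5] is that they tend to zero, and with that condition alone both the filter limits and the theorem can fail. We therefore state the limits as a hypothesis and prove them for standard gains, including the gain $1/k$ used in [5].

Section 2 collects the preliminaries, and Section 3 describes the problem and the algorithm. The proof is in Section 4. Section 5 gives the two examples, and Section 6 concludes.

## 2 Preliminaries

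This section records the facts and assumptions used below. Vector norms are Euclidean.

### 2.1 Convex analysis

Let $P_X$ be the projection onto a nonempty closed convex set $X\subset\mathbf R^M$. We use its variational inequality

$$\langle P_X(x)-x,\;P_X(x)-z\rangle\le 0,\qquad x\in\mathbf R^M,\ z\in X, \tag{1}$$

and the three-point identity

$$2\langle u-v,\,u-z\rangle=\|u-v\|^2+\|u-z\|^2-\|v-z\|^2. \tag{2}$$

### 2.2 Graph theory

The agents form the set $\mathcal N=\{1,\dots,N\}$. At time $k$, agent $i$ gives weight $w_{ij}(k)\ge0$ to agent $j$, and the edge set is $\mathcal E(k)=\{(j,i):w_{ij}(k)>0\}$.

**Assumption 1.** Each matrix $[w_{ij}(k)]$ is doubly stochastic. There is $c>0$ such that all diagonal entries and all nonzero entries of these matrices are at least $c$.

**Assumption 2.** There is an integer $\kappa\ge1$ such that the graph $(\mathcal N,\mathcal E(k)\cup\dots\cup\mathcal E(k+\kappa-1))$ is strongly connected for every $k\ge1$.

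## 3 Problem formulation and algorithm

We now recall the estimation problem and the algorithm of [5].

### 3.1 Problem formulation

The data of agent $i$ follow the model $y_k^i=(A_k^i)^{\mathrm T}\beta^i+b_k^i$, where $\beta^i\in\mathbf R^M$ is fixed. The agent sees $y_k^i$ and an incomplete regressor $\bar A_k^i$, obtained from $A_k^i$ by setting to zero each entry whose modulus is below a given threshold. Put

$$R^i=\mathbb E\,\bar A_k^i(\bar A_k^i)^{\mathrm T},\qquad r^i=\mathbb E\,y_k^i\bar A_k^i .$$

For a nonempty compact convex set $X\subset\mathbf R^M$, the problem is

$$\min_{\xi\in X}\ g(\xi)=\sum_{i=1}^N\mathbb E\big(y_k^i-(\bar A_k^i)^{\mathrm T}\xi\big)^2. \tag{3}$$

**Assumption 3.** For each $i$, $\{A_k^i\}$ and $\{b_k^i\}$ are mutually independent i.i.d. sequences with finite second moments, and $\mathbb E b_k^i=0$. The least eigenvalue $\mu$ of $\frac1N\sum_iR^i$ is positive.

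Assumptions 1–3 hold in the setting of [5], where in addition each $R^i$ is diagonal and each local cost is strongly convex [5, Remarks 1 and 3].

Since $\nabla g(\xi)=2\sum_i(R^i\xi-r^i)$, problem (3) has a unique solution $\xi^*$. The optimality condition $\langle\nabla g(\xi^*),z-\xi^*\rangle\ge0$ gives

$$\sum_{i=1}^N\langle R^iz-r^i,\,z-\xi^*\rangle\ge N\mu\|z-\xi^*\|^2,\qquad z\in X. \tag{4}$$

### 3.2 Distributed adaptive gradient-based algorithm

**Algorithm 1 (DAGA [5]).** Fix arbitrary $\xi_0^i$, $R_0^i$ and $r_0^i$. Given gains $\rho_k\to0$, agent $i$ updates its filters for $k\ge1$ by

$$R_k^i=(1-\rho_k)R_{k-1}^i+\rho_k\bar A_k^i(\bar A_k^i)^{\mathrm T},\qquad r_k^i=(1-\rho_k)r_{k-1}^i+\rho_ky_k^i\bar A_k^i, \tag{5}$$

and its estimate for $k\ge0$ by

$$d_k^i=R_k^i\xi_k^i-r_k^i,\qquad \xi_{k+1}^i=P_X\Big(\sum_{j=1}^Nw_{ij}(k)\xi_k^j-\iota_kd_k^i\Big). \tag{6}$$

The algorithm in [5] is printed with $\xi_k^i$ inside the sum. The intended term is $\xi_k^j$, as in Appendix B of that paper.

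We require of the step-sizes only that

$$\iota_k>0,\qquad \iota_k\to0,\qquad \sum_k\iota_k=\infty. \tag{7}$$

This is weaker than the condition of [5, Theorem 3], which includes $\sum_k\iota_k^2<\infty$. We call the filters *consistent* on a sample path if

$$R_k^i\to R^i\quad\text{and}\quad r_k^i\to r^i\qquad\text{for all } i\in\mathcal N. \tag{8}$$

**Remark 1.** The limits (8) are asserted in [5, Subsection 3.2] and used in [5, Appendices A and D], so our proof asks for nothing beyond what the original proof uses. For $\rho_k=1/k$ the filters are sample means, and (8) holds almost surely by the strong law of large numbers. Lemma 2 covers other gains.

## 4 Main results of DAGA

We first prove convergence to the optimal point, and then deduce consensus.

### 4.1 Convergence analysis of DAGA

The only auxiliary result is a classical fact about real sequences (see [12, Chapter 2]).

**Lemma 1.** Let $u_n\ge0$ satisfy $u_{n+1}\le(1-\alpha_n)u_n+\alpha_ne_n$ for all large $n$, where $\alpha_n\ge0$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $e_n\to0$. Then $u_n\to0$.

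*Proof.* Fix $\eta>0$. For large $n$ we have $\alpha_n\le1$ and $e_n\le\eta$, so $(u_{n+1}-\eta)^+\le(1-\alpha_n)(u_n-\eta)^+$. Since $\sum_n\alpha_n=\infty$, it follows that $(u_n-\eta)^+\to0$. ∎

**Theorem 1.** Under Assumptions 1–3 and (7), on every sample path satisfying (8), Algorithm 1 gives $\xi_k^i\to\xi^*$ for all $i\in\mathcal N$.

*Proof.* Fix such a path. All estimates from time $1$ on lie in $X$. For $t\ge1$, put

$$V_t=\sum_i\|\xi_t^i-\xi^*\|^2,\qquad D_t=\sum_{i,j}w_{ij}(t)\|\xi_{t+1}^i-\xi_t^j\|^2 .$$

*Step 1: one iteration.* By (1), (6) and $\sum_jw_{ij}(t)=1$,

$$\sum_jw_{ij}(t)\langle\xi_{t+1}^i-\xi_t^j,\ \xi_{t+1}^i-\xi^*\rangle\le-\iota_t\langle d_t^i,\ \xi_{t+1}^i-\xi^*\rangle .$$

Expand the left side by (2) and sum over $i$. Double stochasticity gives

$$D_t+V_{t+1}-V_t\le-2\iota_t\sum_i\langle d_t^i,\ \xi_{t+1}^i-\xi^*\rangle. \tag{9}$$

*Step 2: one connectivity period.* Fix $k\ge1$, and let $\delta_k$ be the diameter of the set $\{\xi_t^i: i\in\mathcal N,\ k\le t\le k+\kappa\}$. Form an undirected graph on these $N(\kappa+1)$ pairs $(i,t)$ by joining $(j,t)$ to $(i,t+1)$ whenever $w_{ij}(t)>0$. The positive self-weights connect all pairs belonging to the same agent, so the whole graph is connected by Assumption 2.

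Any two vertices are thus joined by a simple path with fewer than $N(\kappa+1)$ edges. Each edge has its own term in $D_k+\dots+D_{k+\kappa-1}$, with weight at least $c$. The triangle and Cauchy–Schwarz inequalities along the path give

$$\sum_{t=k}^{k+\kappa-1}D_t\ge\gamma\delta_k^2,\qquad\text{where }\gamma=\frac{c}{N(\kappa+1)}. \tag{10}$$

*Step 3: replacing the estimates by one point.* Write $\epsilon_t^i=d_t^i-(R^i\xi_t^i-r^i)$, and let $\varepsilon_k$ be the maximum of $\|\epsilon_t^i\|$ over $i\in\mathcal N$ and $k\le t<k+\kappa$. Then $\varepsilon_k\to0$, by (8) and the boundedness of $X$.

Let $z$ be a point farthest from $\xi^*$ among $\xi_k^1,\dots,\xi_k^N$, so that $N\|z-\xi^*\|^2\ge V_k$. For $k\le t<k+\kappa$,

$$\|d_t^i-(R^iz-r^i)\|\le\varepsilon_k+\|R^i\|\delta_k,\qquad \|\xi_{t+1}^i-z\|\le\delta_k .$$

Hence, for a constant $C$ depending only on the bounded set $X$ and the moments $R^i,r^i$,

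$$\begin{aligned}\sum_i\langle d_t^i,\xi_{t+1}^i-\xi^*\rangle&\ge\sum_i\langle R^iz-r^i,z-\xi^*\rangle-C(\varepsilon_k+\delta_k)\\&\ge\mu V_k-C(\varepsilon_k+\delta_k),\end{aligned} \tag{11}$$

where the second inequality follows from (4).

Now sum (9) over $k\le t<k+\kappa$ and insert (10) and (11). With $a_k=\iota_k+\dots+\iota_{k+\kappa-1}$, completing the square in $\delta_k$ yields

$$\begin{aligned}V_{k+\kappa}&\le(1-2\mu a_k)V_k+2Ca_k\varepsilon_k+\big(2Ca_k\delta_k-\gamma\delta_k^2\big)\\&\le(1-2\mu a_k)V_k+a_k\big(2C\varepsilon_k+C^2a_k/\gamma\big).\end{aligned} \tag{12}$$

By (7), $a_k\to0$, and $\sum a_k=\infty$ along each residue class of $k$ modulo $\kappa$. Lemma 1 gives $V_k\to0$ along each class, which proves the theorem. ∎

**Remark 2.** Theorem 1 allows the local minimizers to differ or to lie outside $X$. In the special case where $R^i\xi^*=r^i$ and $R^i\succeq\nu I$ for all $i$ and some $\nu>0$, even connectivity is unnecessary. Indeed, the argument of $P_X$ in (6) then differs from $\xi^*$ by

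$$\big(w_{ii}(k)I-\iota_kR^i\big)(\xi_k^i-\xi^*)+\sum_{j\ne i}w_{ij}(k)(\xi_k^j-\xi^*)-\iota_k\epsilon_k^i .$$

For large $k$, the matrix in the first term has norm at most $w_{ii}(k)-\nu\iota_k$. Since $P_X$ is nonexpansive, $u_k=\max_i\|\xi_k^i-\xi^*\|$ satisfies $u_{k+1}\le(1-\nu\iota_k)u_k+\iota_k\varepsilon_k$, and Lemma 1 applies.

### 4.2 Almost sure convergence and consensus

The following corollary contains Theorems 1–3 of [5], with the filter limits made explicit.

**Corollary 1.** Let Assumptions 1–3 and (7) hold, and let (8) hold almost surely, as it does for $\rho_k=1/k$. Then $\xi_k^i\to\xi^*$ almost surely for every $i$. Moreover, $\|\xi_k^i-\xi_k^j\|\to0$ almost surely and in $L_1$ for all $i,j$.

*Proof.* The almost sure statements follow from Theorem 1. Since $X$ is bounded, dominated convergence gives the $L_1$ statement. ∎

For gains other than $1/k$, consistency follows from a weighted strong law of the kind studied by Jamison, Orey and Pruitt [13]. It plays no part in the proof of Theorem 1, and we prove it in Appendix A for completeness.

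**Lemma 2.** Let Assumption 3 hold, and let $\rho_k\in[0,1]$ be deterministic with $\sum_k\rho_k=\infty$. Then (8) holds almost surely in each of the following cases:

(a) $\rho_k=O(1/k)$;

(b) $\sum_k\rho_k^2<\infty$ and $\mathbb E\|A_1^i\|^4<\infty$ for all $i$.

## 5 Examples

Two examples show why (8) has to be stated. In both, take $N=M=1$, $X=[-1,1]$, $A_k=\bar A_k=1$ and $\beta=0$, and let the $b_k$ be independent fair signs. Then $g(\xi)=1+\xi^2$ and $\xi^*=0$.

Choose $R_0=r_0=1$ and $\iota_k=1/(k+1)$. The network, data and step-size conditions of [5] all hold. For gains in $[0,1]$ we have $R_k=1$ and $|r_k|\le1$, and (6) reduces to

$$\xi_{k+1}=\frac{r_0+r_1+\dots+r_k}{k+1}. \tag{13}$$

**Example 1.** Let $\rho_k=4^{-k}$. Since $|r_k-r_{k-1}|\le2\rho_k$, we have $r_k\ge1/3$ for all $k$. By (13), $\xi_k\ge1/3$ for all $k\ge1$ on every path. Thus $\rho_k\to0$ does not ensure convergence to $\xi^*$.

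**Example 2.** Adding the condition $\sum_k\rho_k=\infty$ is still not enough. Divide the times $k\ge1$ into consecutive stages $n=2,3,\dots$, and put $m_n=\lfloor\log_2n\rfloor$. Stage $n$ begins with $m_n$ steps of gain $1/m_n$. It continues with a run of gain $0$, long enough to make up at least nine tenths of all times so far. Then $\rho_k\to0$ and $\sum_k\rho_k=\infty$.

With probability $2^{-m_n}\ge1/n$, the first $m_n$ signs of stage $n$ are all $+1$. In that case $r_k\ge1-2/e>1/4$ throughout the following run, and by (13) the estimate at the end of the run is at least $\frac9{10}\cdot\frac14-\frac1{10}=\frac18$. These events are independent, so by the second Borel–Cantelli lemma infinitely many of them occur almost surely. Hence $\limsup_k\xi_k\ge1/8$ almost surely.

## 6 Conclusion

Under Assumptions 1–3, with vanishing nonsummable step-sizes and consistent filters, the exact convergence of DAGA follows from the single recursion (12). The network enters only through double stochasticity and a Cauchy–Schwarz inequality along a path. Probability is needed only to verify the filter limits, and consensus is a consequence of convergence. The regret bounds in [5, Subsection 4.2] are a separate result and are not treated here.

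## Appendix A Proof of Lemma 2

We use the classical truncation method and Kolmogorov's theorem that a series of independent centered random variables with summable variances converges almost surely [14, Section 2.5].

Each entry of (5) has the form $S_k=(1-\rho_k)S_{k-1}+\rho_kZ_k$, where the $Z_k$ are i.i.d. and integrable, with mean $m$. We must show that $S_k\to m$ almost surely. In both cases $\rho_k\to0$ and

$$\sum_k\mathbb E\min\{1,\rho_k^2Z_1^2\}<\infty. \tag{A1}$$

In case (a), if $\rho_k\le B/k$, then (A1) follows from

$$\sum_{k\ge1}\min\{1,B^2x^2/k^2\}\le\int_0^\infty\min\{1,B^2x^2/t^2\}\,\mathrm dt=2B|x|.$$

In case (b), it follows from $\mathbb EZ_1^2<\infty$, which holds by the fourth moment condition and the independence of $A_k^i$ and $b_k^i$.

Put $Z_k'=Z_k\mathbb I(\rho_k|Z_k|\le1)$ and $m_k=\mathbb EZ_k'$. Dominated convergence gives $m_k\to m$. By (A1), both $\sum_k\mathbb P(Z_k\ne Z_k')$ and $\sum_k\operatorname{Var}(\rho_kZ_k')$ are finite. The Borel–Cantelli lemma and Kolmogorov's theorem then show that $\sum_k\rho_k(Z_k-m_k)$ converges almost surely.

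On this event the tails $T_k=\sum_{t>k}\rho_t(Z_t-m_t)$ tend to zero, and $U_k=S_k-m+T_k$ satisfies

$$U_k=(1-\rho_k)U_{k-1}+\rho_k(T_{k-1}+m_k-m).$$

Lemma 1 applied to $|U_k|$ gives $U_k\to0$, and therefore $S_k\to m$. ∎
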